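\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\Km}{K_{\max}(\alpha,R)}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Exact Asymptotic Minimax Risk of 1-Bit Matrix Completion over Max-Norm Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $d\times d$ matrix with entries bounded by $\alpha$ and max-norm at most $R$ is to be estimated from $n$ noisy signs of uniformly sampled entries. The minimax mean squared error is known to be of order $\sqrt{d/n}$. We determine the constant. For $d\log^2d\ll n\le d^2$ the risk is asymptotic to
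\[
\sqrt{\frac{32}{27}}\;\max_{|s|\le\alpha}\Big\{(R-|s|)\sqrt{\beta(s)}\Big\}\,\sqrt{\frac dn},
\]
where $1/\beta(s)$ is the Fisher information of one bit at the value $s$. We also find the constant for unquantized Gaussian observations, and hence the exact cost of quantization. The formula is specific to the max-norm: the trace-norm ball of the same radius can be harder by an arbitrarily large factor. The upper bound rests on a sharp operator inequality, which shows that an uneven noise level across the matrix cannot raise the worst-case risk.
\end{abstract}

\noindent{\bf Keywords:} 1-bit matrix completion, Fisher information, max-norm, message passing, Pinsker constant, sharp minimax risk, trace-norm.

\section{Introduction}

Many data matrices, such as those of votes, survey answers and product ratings, are both incomplete and binary. Davenport, {\it et al.} (2014) proposed to model them through a real matrix $M^*$ and a link function $F$: a sampled entry is reported as $+1$ with probability $F(M^*_{ij})$ and as $-1$ otherwise. They found the minimax rate for estimating $M^*$ over a trace-norm ball. Cai and Zhou (2013) treated the smaller class
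\[
\Km=\{M:\ \|M\|_\infty\le\alpha,\ \|M\|_{\max}\le R\},
\]
which contains all matrices of rank at most $r$ with entries bounded by $\alpha$ when $R=\alpha\sqrt r$.

To describe their result, put
\[
\beta(s)=\frac{F(s)(1-F(s))}{F'(s)^2},\qquad
\beta_\alpha=\max_{|s|\le\alpha}\beta(s),\qquad
L_\alpha=\max_{|s|\le\alpha}\frac{|F'(s)|}{F(s)(1-F(s))}.
\]
For a $d\times d$ matrix, $n\gg d$ uniform samples and $R\ge2\alpha$, their bounds place the minimax mean squared error between constant multiples of $R\sqrt{\beta_\alpha}\sqrt{d/n}$ and $RL_\alpha\beta_\alpha\sqrt{d/n}$. They also noted that unquantized observations give the same rate.

Rates cannot tell how many bits are worth one real-valued observation, which matrices are the hardest, or whether the max-norm ball is any easier than the trace-norm ball. These are questions about the constant in front of $\sqrt{d/n}$. For ellipsoids in Gaussian noise the corresponding constant was found by Pinsker (1980). We know of no result of this kind for matrix completion over a max-norm or trace-norm ball, with or without quantization.

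In this paper we show that the constant exists and equals $c_*\Psi$, where
\begin{equation}\label{const}
c_*=\sqrt{32/27}=1.0886\ldots,\qquad \Psi=\max_{|s|\le\alpha}\,(R-|s|)\sqrt{\beta(s)}.
\end{equation}
Both factors have a simple meaning. A least favorable matrix spends $|s|$ of its max-norm on a constant background $s$, where bits may be less informative, and the remaining $R-|s|$ on a perturbation of rank about $\sqrt{n/d}$. In units of the noise level, a singular value $\theta\ge1$ of the perturbation uses $\theta$ of the budget and causes squared error $2-\theta^{-2}$. The ratio of the two is largest at $\theta^2=3/2$, where it equals $c_*$.

The main work is to show that no other matrix is harder. The background need not be constant, so the noise level may vary from entry to entry. Different groups of rows may also spend their budgets in unrelated directions. We reduce this difficulty to an inequality for non-commuting matrices, whose best constant is again $c_*$.

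The paper proceeds as follows. Section \ref{sec:not} fixes notation. Section \ref{sec:main} states the model and the upper and lower bounds, and compares them with earlier work. Section \ref{sec:alg} describes the algorithm on which both bounds rely. Section \ref{sec:disc} discusses what remains open, and Section \ref{sec:proofs} contains the proofs.

\section{Notation and Preliminaries}\label{sec:not}

{\sc Notation.} We write $[d]=\{1,\dots,d\}$ and $|u|$ for the Euclidean norm of a vector. The spectral, Frobenius, trace and entrywise supremum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$, and $\preceq$ is the semidefinite order. For a $d\times d$ matrix, $\|M\|_{(p)}=(d^{-2}\sum_{i,j}|M_{ij}|^p)^{1/p}$. The matrix with rows $u_i^T$ is denoted by $U$, and similarly for other letters. Kullback--Leibler divergence is denoted by $\mathbb K$. Throughout,
\[
\ka=\sqrt{n/d},
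\]
and limits are taken with $\ka\to\infty$ and $\ka^2\le d$, while $\alpha$, $R$ and $F$ are fixed. The letter $C$ denotes constants depending only on $\alpha$, $R$ and $F$. The symbols $O$ and $o$ may also depend on fixed auxiliary parameters such as $\ve$, but they are uniform in the unknown matrix.

For random matrices of any size we write $A\approx B$ if $\e\|A-B\|_F^2=o(\ka)$. We write $A\precsim B$ if $A\preceq B'$ for some $B'\approx B$.

\subsection{Max-norm}

We have $\|M\|_{\max}\le R$ if and only if $M_{ij}=\ip{x_i}{y_j}$ for some vectors with $|x_i|^2,|y_j|^2\le R$. It follows that $\|M\|_\infty\le\|M\|_{\max}$ and $\|M\|_*\le d\|M\|_{\max}$. By Grothendieck's inequality, if $\|M\|_{\max}\le R$ then $M/(2R)$ is a convex combination of rank-one sign matrices \cite{SS05}.

\subsection{Two information inequalities}

If a standard Gaussian vector in $\br^N$ can be estimated from some data with mean squared error $\delta$ per coordinate, then its mutual information with the data is at least $\frac N2\log(1/\delta)$. This is the Gaussian rate-distortion bound \cite{CT06}.

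The van Trees inequality \cite{GL95} states that, for a smooth compactly supported prior on a real parameter, the Bayes squared error is at least $1/(\mathcal I_0+\mathcal I_1)$. Here $\mathcal I_0$ is the Fisher information of the prior and $\mathcal I_1$ is the prior mean of the Fisher information of the data.

\section{The Exact Minimax Risk}\label{sec:main}

\subsection{Observation model}

Index pairs $(i_t,j_t)$, $t\in[n]$, are drawn independently and uniformly from $[d]^2$. Given these, we observe independent signs with
\begin{equation}\label{model}
\p(Y_t=1)=1-\p(Y_t=-1)=F(M^*_{i_tj_t}).
\end{equation}
The minimax risk over a class $K$ is
\[
\mathcal R_n(K)=\inf_{\hat M}\sup_{M^*\in K}\frac1{d^2}\,\e\|\hat M-M^*\|_F^2 .
\]

\noindent{\bf Condition F}: On $[-\alpha,\alpha]$ we have $0<F<1$, and $F'$ is positive and Lipschitz.

\medskip
The logistic, probit and Laplace links all satisfy this condition.

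\begin{remark}
In \eqref{model} every draw has its own noise. In \cite{CZ13} the noise is attached to the entry, so a repeated draw returns the same bit. That model can be simulated from \eqref{model}, so our lower bounds apply to it as well. The upper bound is proved for \eqref{model}.
\end{remark}

\subsection{Upper bound}

\begin{theorem}\label{thm:up}
Suppose that {\rm Condition F} holds, $n/d\to\infty$ and $n\le d^2$. Then, for all $\alpha,R>0$,
\[
\limsup\ \sqrt{n/d}\ \mathcal R_n\big(\Km\big)\le c_*\Psi .
\]
\end{theorem}

The estimator has three stages. A pilot estimate turns the bits into nearly unbiased real responses. The algorithm of Section \ref{sec:alg} is then run once for every possible value of a short piece of advice about $M^*$. Finally the outputs are averaged, with weights computed from a small hold-out sample.

\subsection{Information-theoretic lower bound}

\begin{theorem}\label{thm:low}
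Suppose that {\rm Condition F} holds, $n/(d\log^2d)\to\infty$ and $n\le d^2$. Then, for all $\alpha,R>0$,
\[
\liminf\ \sqrt{n/d}\ \mathcal R_n\big(\Km\big)\ge c_*\Psi .
\]
Consequently $\mathcal R_n(\Km)=(1+o(1))\,c_*\Psi\sqrt{d/n}$.
\end{theorem}

The same arguments settle the unquantized problem of Cai and Zhou (2016) under uniform sampling.

\begin{theorem}\label{thm:gauss}
Suppose that \eqref{model} is replaced by $Y_t\sim N(M^*_{i_tj_t},\sigma^2)$ with $\sigma>0$ fixed. If $n/(d\log^2d)\to\infty$ and $n\le d^2$, the minimax risk over $\Km$ is $(1+o(1))\,c_*\sigma R\sqrt{d/n}$.
\end{theorem}

\noindent{\sc Examples}:
\begin{enumerate}
\item (Logistic link.) Here $\Psi=\max_{0\le s\le\alpha}2(R-s)\cosh(s/2)$. If $R\tanh(\alpha/2)\le2$, the maximum is at $s=0$ and $\Psi=2R$. For fixed $\alpha$ and large $R$ it is at $s=\alpha$.

\item (Probit link, $F(s)=\Phi(s/\sigma)$.) By Theorems \ref{thm:low} and \ref{thm:gauss}, one real-valued observation is worth asymptotically
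\[
\frac{\Psi^2}{\sigma^2R^2}=\max_{0\le s\le\min(\alpha,R)}\Big(1-\frac sR\Big)^2\,\frac{\Phi(s/\sigma)\,\Phi(-s/\sigma)}{\Phi'(s/\sigma)^2}
\]
bits. The value at $s=0$ is $\pi/2$, the factor familiar from scalar estimation. Since $4\Phi(x)\Phi(-x)\le e^{-x^2/2}$, the value at $s$ is at most $\frac\pi2\exp\{-2s/R+s^2/(2\sigma^2)\}$. So the exchange rate is exactly $\pi/2$ whenever $\alpha R\le4\sigma^2$.
\end{enumerate}

\subsection{Comparison to prior work}

When $R\ge2\alpha$ we have $\frac12R\sqrt{\beta_\alpha}\le\Psi\le R\sqrt{\beta_\alpha}$. Of the two bounds in \cite{CZ13}, it is therefore the lower one that has the right dependence on the link. Later results on 1-bit completion, such as \cite{KLMS15,ACL19}, give faster rates for exactly low-rank matrices, again up to constant or logarithmic factors. Matsuda (2026) develops an empirical Bayes method for the same model.

Davenport, {\it et al.} (2014) work with the class $K_*(\alpha,r)=\{M:\|M\|_\infty\le\alpha,\ \|M\|_*\le d\alpha\sqrt r\}$. It contains $K_{\max}(\alpha,\alpha\sqrt r)$ and has the same minimax rate. The constants can be very different, because the trace-norm charges almost nothing for a background confined to a thin strip of rows.

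\begin{proposition}\label{prop:trace}
Under the assumptions of Theorem \ref{thm:up}, with $r$ fixed and $R=\alpha\sqrt r$,
\[
\liminf\ \sqrt{n/d}\ \mathcal R_n\big(K_*(\alpha,r)\big)\ge\tfrac12R\sqrt{\beta_\alpha}.
\]
\end{proposition}

For the logistic link and $r=1$ we have $\Psi\le2e^{\alpha/2}$ and $\sqrt{\beta_\alpha}\ge e^{\alpha/2}$. The risk over the trace-norm ball is then asymptotically at least $\alpha/5$ times the risk over the max-norm ball, although the sampling is uniform.

The closest exact results concern spiked matrix models. The error $2-\theta^{-2}$ quoted in the introduction is that of optimal singular value shrinkage at fixed rank in white noise \cite{SN13,GD17}. Bayes risks for a given prior are known at fixed rank \cite{Mio17}, under blockwise heteroscedastic noise \cite{BR22}, and in certain Gaussian models of growing rank \cite{PBM24,BKR24}. That a general channel acts through its Fisher information was observed in \cite{LKZ15}. Donoho and Gavish (2014) found the exact worst-case risk of soft thresholding for a fully observed matrix under a rank constraint.

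Theorem \ref{thm:low} differs from these results in that it ranges over all estimators and all matrices in the ball. The rank is unrestricted, the sampling may be sparse, and the noise profile is determined by the unknown matrix itself.

\section{A Message Passing Algorithm}\label{sec:alg}

Both bounds are reduced to the following linear model. Sets $I,J\subset[d]$ are partitioned into $O(1)$ classes $I_a$ and $J_b$, with $p_a=|I_a|/d$ and $q_b=|J_b|/d$. There are unknown deterministic vectors $u_i,v_j\in\br^k$, and we observe
\begin{equation}\label{lin}
X_{ij}=\frac1d\ip{u_i}{v_j}+E_{ij}+Z_{ij},\qquad (i,j)\in I\times J.
\end{equation}
We also observe {\it hints} $\tilde u_i\sim N(u_i,\eta^{-1}I_k)$ and $\tilde v_j\sim N(v_j,\eta^{-1}I_k)$, independent of each other and of $Z$, where $\eta>0$ is fixed. The classes are known, and so are numbers $w_{ab}$, bounded away from $0$ and $\infty$, and positive definite $k\times k$ matrices $\Sigma_a$ and $T_b$.

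\medskip
\noindent{\bf Condition A}:
\begin{enumerate}
\item[(A1)] $\max_i|u_i|^2=O(\ka)$, $\|U\|^2=O(d)$, $\|\Sigma_a\|=O(1)$, $\tr\Sigma_a=O(\ka)$ and $d^{-1}\sum_{i\in I_a}u_iu_i^T\approx p_a\Sigma_a$. The same holds for $v_j$, $T_b$ and $q_b$.
\item[(A2)] $E$ is deterministic and $\|E\|_F^2=o(\ka)$.
\item[(A3)] The $Z_{ij}$ are independent and centered, and $\max_{i,j}\e Z_{ij}^4=o(1/d)$. On $I_a\times J_b$ we have $d\,\e Z_{ij}^2\le w_{ab}^{-1}+\delta_{ij}$, where $0\le\delta_{ij}=O(1)$ and the largest row or column sum of $(\delta_{ij})$ is $o(d)$.
\end{enumerate}

Let $P_a,Q_b\succeq0$ solve the equations
\begin{equation}\label{fix}
\begin{aligned}
P_a&=\Sigma_a-(\Sigma_a^{-1}+G_a)^{-1}, & G_a&=\eta I_k+\textstyle\sum_bq_bw_{ab}Q_b,\\
Q_b&=T_b-(T_b^{-1}+H_b)^{-1}, & H_b&=\eta I_k+\textstyle\sum_ap_aw_{ab}P_a .
\end{aligned}
\end{equation}
A solution exists, because iterating the equations from zero gives an increasing bounded sequence.

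The algorithm is a linear belief propagation in which random colors keep the messages independent of the data they multiply. A related use of colors appears in \cite{HS17}. Fix integers $L>D$, a constant $\vartheta\in(0,1)$ with $\vartheta G_a,\vartheta H_b\preceq\eta I_k$, and a constant $B\ge\max_{a,b}\{1,\|\Sigma_a\|,\|T_b\|\}$. Set $\gamma_0=0$ and
\[
\mu_t=\frac{L-D+t-1}{L}\,\gamma_{t-1},\qquad \gamma_t=\mu_t+\vartheta(1-\mu_t),\qquad
\Gamma_{a,t}=\mu_t\eta I_k+(1-\mu_t)\vartheta G_a .
\]
Give every row and column an independent uniform color from $[L]$. For $0\le t\le D$ and every set $S$ of $L-D+t$ colors, we define estimates $\hat u_i^{t,S}$ and $\hat v_j^{t,S}$. They are zero if $t=0$ or if the color of the index is not in $S$. The others are computed as follows.
\begin{enumerate}
\item[(1)] For a row $i\in I_a$ of color $g\in S$, form
\begin{equation}\label{update}
u_i'=(\Sigma_a^{-1}+G_a)^{-1}\Big(\Gamma_{a,t}\tilde u_i+\sum_b\sum_{j\in J_b}w_{ab}X_{ij}\,\hat v_j^{\,t-1,S\setminus\{g\}}\Big).
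\end{equation}
\item[(2)] Stack the vectors $u_i'$ of each class and color into a matrix, and truncate its singular values at $\sqrt{Bd}$. The resulting rows are the $\hat u_i^{t,S}$.
\item[(3)] Compute the $\hat v_j^{t,S}$ in the same way, with the roles of rows and columns exchanged.
\end{enumerate}
The output is $\hat u_i=\hat u_i^{D,[L]}$ and $\hat v_j=\hat v_j^{D,[L]}$. By step (2), $\|\hat U\|^2$ and $\|\hat V\|^2$ are $O(d)$ for every input.

\begin{proposition}\label{prop:se}
Suppose that {\rm Condition A} holds and fix $\gamma\in(0,1)$. There are $D$ and $L$, depending only on $\gamma$ and $\vartheta$, such that for all $a,b$,
\begin{align}
\frac1{d^2}\,\e\sum_{i\in I_a,\,j\in J_b}\big(\ip{\hat u_i}{\hat v_j}-\ip{u_i}{v_j}\big)^2&\le p_aq_b\tr(\Sigma_aT_b-\gamma^2P_aQ_b)+o(\ka),\label{se1}\\
\frac1d\,\e\sum_{i\in I_a}|\hat u_i-u_i|^2&\le p_a\tr(\Sigma_a-\gamma P_a)+o(\sqrt{k\ka}).\label{se2}
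\end{align}
The analogue of \eqref{se2} holds for the columns.
\end{proposition}

The next result is the key to the upper bound. It holds for every noise profile, and the matrices $\Sigma_a$, $T_b$ need not commute.

\begin{proposition}\label{prop:key}
If $\tr\Sigma_a\le\ka$ and $\tr T_b\le\ka$ for all $a,b$, then every solution of \eqref{fix} satisfies
\[
\sum_{a,b}p_aq_b\sqrt{w_{ab}}\,\tr(\Sigma_aT_b-P_aQ_b)\le c_*\ka .
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

We have determined the first-order minimax risk for square matrices under uniform sampling. The estimator that attains it averages over exponentially many values of the advice and is not practical. We do not know whether a polynomial-time method attains $c_*\Psi$, nor what the constant of the max-norm constrained maximum likelihood estimate is.

Rectangular matrices and the general sampling distributions of \cite{CZ13} would need sharp substitutes for Proposition \ref{prop:key}. The assumption $n\gg d\log^2d$ is used only to keep a Gaussian prior inside $\Km$. For smaller $n$, Theorem \ref{thm:up} still applies, but the entrywise bound might lower the true constant.

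\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:up}}

Write $M$ for $M^*$ and fix a small $\ve>0$. We first split $M$ into a part with a short description and a part with a flat spectrum. Property (ii) below is where $\Psi$ and the max-norm enter.

\begin{lemma}\label{lem:dec}
Let $\ve\le1/4$. There is a set $\mathcal M$ of matrices, with $\log|\mathcal M|\le4\ve\ka d\log(6/\ve)$, such that every $M\in\Km$ can be written as $M_{ij}=M^0_{ij}+\ip{f_i}{h_j}$ with $M^0\in\mathcal M$ and the following properties. For some multiples $c_i,c_j'$ of $\ve R$ in $[2\ve R,2R]$:
\begin{enumerate}
\item[\rm(i)] $|f_i|^2\le c_i$, $|h_j|^2\le c_j'$, and both $d^{-1}\sum_if_if_i^T$ and $d^{-1}\sum_jh_jh_j^T$ have norm at most $4R/(\ve\ka)$;
\item[\rm(ii)] $\beta(M_{ij})\,c_ic_j'\le\Psi^2+C\ve+Cr_{ij}$, where $0\le r_{ij}\le R$ and every row and column of $(r_{ij}^2)$ has mean at most $2R^2/(\ve\ka)$.
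\end{enumerate}
\end{lemma}

\begin{proof}
Put $S_0=M$, $\rho_l=\ve^lR$ and $k_l=\lfloor2^{-l}\ve\ka\rfloor$. Suppose that $S_l=(\ip{x_i}{y_j})$ with $|x_i|^2,|y_j|^2\le\rho_l$. Split each vector into its {\it head}, the projection on the top $k_l$ eigenvectors of $d^{-1}(\sum x_ix_i^T+\sum y_jy_j^T)$, and its {\it tail}. The row tails and the column tails have second moment matrices of norm at most $2\rho_l/(k_l+1)\le2R(2\ve)^l/(\ve\ka)$.

Regard the heads as points of the ball of radius $\sqrt{\rho_l}$ in $\br^{k_l}$. Round them to a fixed $\frac\ve2\sqrt{\rho_l}$-net of that ball, of size at most $(6/\ve)^{k_l}$. Let $S_l^\sharp$ be the matrix of inner products of the rounded heads and $S_l^\perp$ that of the tails. Then $S_{l+1}=S_l-S_l^\sharp-S_l^\perp$ has max-norm at most $\rho_{l+1}$, and we repeat. When $k_l=0$ we get $S_{l+1}=0$ and stop.

Let $M^0=\sum_lS_l^\sharp$. Since $\sum_lk_l\le2\ve\ka$, the bound on $|\mathcal M|$ follows. Let $f_i$ and $h_j$ be the concatenated tails, and let $x_i^\perp,y_j^\perp$ be the tails at level $0$. Take for $c_i$ the least multiple of $\ve R$ that is at least $|x_i^\perp|^2+2\ve R$, and define $c_j'$ likewise. Summing the bounds over $l$ gives (i).

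For (ii) let $r_{ij}=|\ip{x_i^\perp}{y_j^\perp}|$, which has the stated row and column bounds. Applying the Cauchy--Schwarz inequality to the heads at level $0$,
\[
|M_{ij}|-r_{ij}\le\sqrt{(R-|x_i^\perp|^2)(R-|y_j^\perp|^2)}\le R-|x_i^\perp||y_j^\perp| .
\]
Hence $\sqrt{\beta(M_{ij})}\,|x_i^\perp||y_j^\perp|\le\Psi+\sqrt{\beta_\alpha}\,r_{ij}$. Since $c_ic_j'\le|x_i^\perp|^2|y_j^\perp|^2+C\ve$, this gives (ii).
\end{proof}

Divide the sample into three parts. The first and third have size $n_1=\lceil\ve^{1/3}n\rceil$. The second has a Poisson size with mean $\theta n$, where $\theta=1-3\ve^{1/3}$. The probability that more than $n$ draws are needed is exponentially small in $n$. As the final estimate is bounded, we may ignore this event.

\medskip
\noindent{\it Step 1: the pilot.} We use pairwise tests in the manner of Birg\'e (1983). Let $k_0=\lceil\ka^{2/3}\rceil$. Let $\mathcal N$ consist of the averages of $k_0$ rank-one sign matrices, multiplied by $2R$ and clipped entrywise to $[-\alpha,\alpha]$. Then $\log|\mathcal N|\le2dk_0$. Sampling $k_0$ terms from the convex combination in Section \ref{sec:not} shows that some $A^*\in\mathcal N$ has $\|A^*-M\|_{(4)}^4\le Ck_0^{-2}$.

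Let $f_0=\min_{|s|\le\alpha}F'(s)$. For $A,A'\in\mathcal N$ put
\[
\hat T(A,A')=\frac1{n_1}\sum_{t\le n_1}\big(F(A_{i_tj_t})-\one_{\{Y_t=1\}}\big)(A_{i_tj_t}-A'_{i_tj_t})^3 .
\]
The summands are bounded and have variance at most $C\|A-A'\|_{(4)}^4$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-d}$,
\[
|\hat T(A,A')-\e\hat T(A,A')|\le\tfrac18f_0\|A-A'\|_{(4)}^4+O(\ka^{-4/3})\quad\text{for all }A,A'\in\mathcal N.
\]
Let $\check M$ minimize $\psi(A)=\max_{A'}\{\hat T(A,A')-\frac12f_0\|A-A'\|^4_{(4)}\}$ over $\mathcal N$. On the above event, H\"older's inequality gives
\[
\psi(A^*)\le\sup_{x\ge0}\big(C\ka^{-1/3}x^3-\tfrac38f_0x^4\big)+O(\ka^{-4/3})=O(\ka^{-4/3}).
\]
Taking $A'=A^*$ and $x=\|\check M-A^*\|_{(4)}$ gives $\psi(\check M)\ge\frac38f_0x^4-C\ka^{-1/3}x^3-O(\ka^{-4/3})$. Therefore
\begin{equation}\label{pilot}
\|\check M-M\|_{(4)}=O(\ka^{-1/3}).
\end{equation}
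Since $e^{-d}=o(1/\ka)$, we may condition on a first part for which \eqref{pilot} holds.

For each later draw, at an entry $(i,j)$, define the bounded response
\[
\tilde Y_t=\check M_{ij}+\frac{\one_{\{Y_t=1\}}-F(\check M_{ij})}{F'(\check M_{ij})}.
\]
Given the entry, its variance is at most $\beta(M_{ij})+C|\check M_{ij}-M_{ij}|$, and its mean $\bar M_{ij}$ is within $C(\check M_{ij}-M_{ij})^2$ of $M_{ij}$. In particular,
\begin{equation}\label{bias}
\|\bar M-M\|_{(2)}^2=O(\ka^{-4/3}).
\end{equation}

\medskip
\noindent{\it Step 2: estimation with advice.} Apply Lemma \ref{lem:dec}. By (i), every row and column of $\Delta=M-M^0$ has mean square at most $8R^2/(\ve\ka)$.

The vectors $\sqrt{\ka/c_i}\,f_i$ and $\sqrt{\ka/c_j'}\,h_j$ have squared lengths at most $\ka$ and second moment matrices of norm at most $2/\ve^2$. Project both families on the top $k=\lceil\ka^{4/3}\rceil$ eigenvectors of the first of these matrices, and call the results $u_i,v_j\in\br^k$. The discarded inner products have mean square at most $\ka^2/k$. So
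\begin{equation}\label{trunc}
\Delta_{ij}=\ka^{-1}\sqrt{c_ic_j'}\,\ip{u_i}{v_j}+\Delta'_{ij},\qquad\|\Delta'\|_{(2)}^2=O(\ka^{-4/3}).
\end{equation}

Remove the rows and columns on which $|\check M-M|$ has mean greater than $\ka^{-1/6}$. By \eqref{pilot} there are $o(d)$ of them. Group the other rows by the value of $c_i$ and the other columns by the value of $c_j'$, and remove the groups with fewer than $\ve^3d$ members. The remaining groups are the classes $I_a$ and $J_b$, with common values $c_a$ and $c_b'$. At most $(2\ve^2+o(1))d$ rows and as many columns have been removed. On these we estimate $M$ by $M^0$, which adds at most $(C\ve+o(1))/\ka$ to the risk.

Fix a finite set of positive definite $k\times k$ matrices of trace at most $\ka$ that comes within Frobenius distance $1$ of every positive semidefinite matrix of trace at most $\ka$. It can be chosen with log-cardinality $O(k^2\log\ka)$. Let $\Sigma_a$ be its element closest to $|I_a|^{-1}\sum_{i\in I_a}u_iu_i^T$, and define $T_b$ likewise. Since $p_a,q_b\ge\ve^3$, (A1) holds.

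From the second part of the sample form
\[
X_{ij}=\frac1{\theta\ka\sqrt{c_ic_j'}}\sum_{t:\,(i_t,j_t)=(i,j)}(\tilde Y_t-M^0_{ij}).
\]
These are independent compound Poisson variables with rate $\theta\ka^2/d$. Their means are $\ka(\bar M_{ij}-M^0_{ij})/(d\sqrt{c_ic_j'})$. By \eqref{bias} and \eqref{trunc}, they satisfy \eqref{lin} with $\|E\|_F^2=O(\ka^{2/3})$, which is (A2). Their fourth central moments are $O(1/(\ka^2d))$. By Lemma \ref{lem:dec}(ii),
\[
d\operatorname{Var}X_{ij}\le\frac{\beta(M_{ij})+C|\check M_{ij}-M_{ij}|+2\Delta_{ij}^2}{\theta c_ic_j'}
\le\frac{\Psi_\ve^2}{(c_ic_j')^2}+O\big(r_{ij}+|\check M_{ij}-M_{ij}|+\Delta_{ij}^2\big),
\]
where $\Psi_\ve^2=(\Psi^2+C\ve)/\theta$. Hence (A3) holds with $\sqrt{w_{ab}}=c_ac_b'/\Psi_\ve$.

The {\it advice} $\omega$ consists of $M^0$, the numbers $c_i,c_j'$, the removed indices, the matrices $\Sigma_a,T_b$, and hints for all $u_i,v_j$ with $\eta=\ve$. Let $\nu_M$ be its law. Given any value of $\omega$, run the algorithm of Section \ref{sec:alg}, with $\hat u_i=0$ and $\hat v_j=0$ at removed indices. Let $\hat M^\omega$ be the matrix with entries
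\[
M^0_{ij}+\ka^{-1}\sqrt{c_ic_j'}\,\ip{\hat u_i}{\hat v_j},
\]
clipped to $[-\alpha,\alpha]$.

On $I_a\times J_b$ the squared error of the inner products enters the loss with weight $c_ac_b'/\ka^2=\Psi_\ve\sqrt{w_{ab}}/\ka^2$. This is the weighting in Proposition \ref{prop:key}. Since $\tr(P_aQ_b)=O(\ka)$, we can fix $\gamma<1$, independently of $M$ and $d$, so that replacing $\gamma^2$ by $1$ in \eqref{se1} changes the total by at most $\ve/\ka$. Propositions \ref{prop:se} and \ref{prop:key}, together with \eqref{trunc}, give
\begin{equation}\label{oracle}
\e\int\|\hat M^\omega-M\|_{(2)}^2\,\nu_M(d\omega)\le\frac{c_*\Psi_\ve+C\ve+o(1)}\ka .
\end{equation}

\medskip
\noindent{\it Step 3: removing the advice.} This is the PAC-Bayesian argument of Catoni (2004). Under a reference law $\nu_0$, let the discrete part of $\omega$ be uniform and let the hints be independent $N(0,\ve^{-1}I_k)$. Each of the $2d$ hints contributes at most $\ve\ka/2$ to the divergence. Also $k^2\log\ka=o(\ka d)$, because $\ka^2\le d$. Thus, for large $\ka$,
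\[
\mathbb K(\nu_M\|\nu_0)\le\log|\mathcal M|+O(d+k^2\log\ka)+\ve\ka d\le C\ve\log(1/\ve)\,\ka d .
\]

Condition on everything except the third part of the sample. Let $\ell(\omega)=\|\hat M^\omega-\bar M\|_{(2)}^2$. Let $\hat\ell(\omega)$ be the average over the third part of
\[
(\tilde Y_t-\hat M^\omega_{i_tj_t})^2-(\tilde Y_t-\bar M_{i_tj_t})^2 .
\]
Each term has the form $g^2-2\xi g$, where $g=(\hat M^\omega-\bar M)_{i_tj_t}$ is bounded and $\xi$ is centered and sub-Gaussian given the entry. For small $\lambda>0$,
\[
\e e^{-\lambda(g^2-2\xi g)}\le\e e^{-(\lambda-C\lambda^2)g^2}\le e^{-(\lambda-C'\lambda^2)\ell(\omega)},
\]
where $C'$ depends only on $\alpha$ and $F$. Hence $\e\exp\{\lambda n_1[(1-C'\lambda)\ell(\omega)-\hat\ell(\omega)]\}\le1$.

Let $\hat\nu$ have density proportional to $e^{-\lambda n_1\hat\ell}$ with respect to $\nu_0$. It is a function of the data alone, since the term involving $\bar M$ does not depend on $\omega$. It minimizes $\int\hat\ell\,d\nu+\mathbb K(\nu\|\nu_0)/(\lambda n_1)$ over $\nu$. The Donsker--Varadhan formula and Jensen's inequality therefore give
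\[
(1-C'\lambda)\,\e\int\ell\,d\hat\nu\le\e\Big[\int\hat\ell\,d\hat\nu+\frac{\mathbb K(\hat\nu\|\nu_0)}{\lambda n_1}\Big]\le\int\ell\,d\nu_M+\frac{\mathbb K(\nu_M\|\nu_0)}{\lambda n_1}.
\]
Take $\lambda=\ve^{1/3}$ and $\hat M=\int\hat M^\omega\,\hat\nu(d\omega)$. By convexity, \eqref{bias} and \eqref{oracle},
\[
\limsup\ \ka\sup_{M\in\Km}\e\|\hat M-M\|_{(2)}^2\le\frac{c_*\Psi_\ve+C\ve^{1/3}\log(1/\ve)}{1-C'\ve^{1/3}} .
\]
Letting $\ve\to0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:low}}

We use an area argument of the kind in Deshpande and Montanari (2014), with the number of draws in place of the signal-to-noise ratio. The algorithm bounds the Bayes risk from above at every sample size. An information count then shows that these bounds have almost no slack in total.

\medskip
\noindent{\it Step 1: the prior.} Fix $s$ with $|s|<\min(\alpha,R)$, and fix $0<\rho<R-|s|$. Write $\beta=\beta(s)$ and
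\[
\tau=\sqrt{3\beta/2}\,/\ka,\qquad k=\lfloor\rho/\tau\rfloor .
\]
Then $k\asymp\ka$, $k/\log d\to\infty$ and $k=o(d)$. Let $U$ and $V$ be independent $d\times k$ standard Gaussian matrices. Let $\mathcal E$ be the event that, for all $i,j$,
\[
\tau|u_i|^2,\ \tau|v_j|^2\le R-|s|,\qquad \tau|\ip{u_i}{v_j}|\le\Big(\frac{\log d}k\Big)^{1/4},
\]
and that $\|U^TU/d-I_k\|$ and $\|V^TV/d-I_k\|$ are at most $(k/d)^{1/4}$. Standard Gaussian tail bounds give $\p(\mathcal E)\to1$. For large $d$ the matrix
\[
M_{ij}=s+\tau\ip{u_i}{v_j}\one_{\mathcal E}
\]
lies in $\Km$, and all its entries are $s+o(1)$.

Fix $\eta>0$ and give the statistician the hints of Section \ref{sec:alg}. Let $\tau^2k\,e_t$ be the Bayes risk, for the loss $\|\cdot\|_{(2)}^2$, given the hints and $t$ draws. Then $e_t$ is nonincreasing in $t$, $e_t\le1$, and
\begin{equation}\label{bayes}
\mathcal R_n(\Km)\ge\tau^2k\,e_n .
\end{equation}
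For $\lambda>0$ put $t(\lambda)=\lfloor\lambda\beta d/\tau^2\rfloor$, so that $t(3/2)=n$.

\medskip
\noindent{\it Step 2: upper bounds at every sample size.} Fix $\lambda>0$. Use a Poisson number of draws with mean $\bar n=t(\lambda)-t(\lambda)^{2/3}$; it exceeds $t(\lambda)$ with probability $o(1)$. Set
\[
X_{ij}=\frac d{\bar n\tau}\sum_{t:\,(i_t,j_t)=(i,j)}\frac{\one_{\{Y_t=1\}}-F(s)}{F'(s)} .
\]
Given $(U,V)\in\mathcal E$, these variables are independent. They have means $(1+o(1))\ip{u_i}{v_j}/d$, variances $(1+o(1))/(\lambda d)$ and fourth central moments $o(1/d)$. So Condition A holds with one class on each side, $\Sigma=T=I_k$ and $w=\lambda$.

Equations \eqref{fix} have the solution $P=Q=qI_k$, where $q\in(0,1)$ solves $q/(1-q)=\eta+\lambda q$. This forces $q\ge1-1/\lambda$. Now apply Proposition \ref{prop:se} and let $\gamma\to1$. The exceptional events contribute $o(1)$ to the normalized errors, because $\|\hat U\|^2$ and $\|\hat V\|^2$ are always $O(d)$. We obtain
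\begin{equation}\label{mu}
\limsup e_{t(\lambda)}\le m(\lambda):=1-(1-1/\lambda)_+^2 .
\end{equation}
By \eqref{se2}, moreover, $(U,V)$ can be estimated from the hints and $t(\lambda)$ draws with mean squared error at most $1/\lambda+o(1)$ per coordinate.

\medskip
\noindent{\it Step 3: the information count.} Fix $\Lambda>3$. Let $\mathcal I$ be the mutual information between $(U,V)$ and the hints together with $t(\Lambda)$ draws. By Step 2 and the rate-distortion bound,
\[
\mathcal I\ge dk\,(\log\Lambda-o(1)).
\]

We bound $\mathcal I$ from above by the chain rule. The hints contribute $dk\log(1+\eta)\le\eta dk$. Let $M^t$ be the posterior mean of $M$ after $t$ draws. Draw $t+1$ contributes at most the expected divergence between the Bernoulli laws with parameters $F(M_{ij})$ and $F(M^t_{ij})$, at a uniform entry $(i,j)$. Both $M_{ij}$ and $M^t_{ij}$ are $s+o(1)$, so this divergence is $(1+o(1))(M_{ij}-M^t_{ij})^2/(2\beta)$. Hence
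\[
\mathcal I\le\eta dk+(1+o(1))\frac{\tau^2k}{2\beta}\sum_{t<t(\Lambda)}e_t
\le dk\Big(\eta+\frac12\int_0^\Lambda e_{t(\lambda)}\,d\lambda+o(1)\Big).
\]
Therefore $\liminf\int_0^\Lambda e_{t(\lambda)}\,d\lambda\ge2\log\Lambda-2\eta$. On the other hand, $\int_0^\Lambda m(\lambda)\,d\lambda=2\log\Lambda+1/\Lambda$.

Let $0<h<1$. On $[\frac32,\frac32+h]$ we have $e_{t(\lambda)}\le e_n$. On the rest of $[0,\Lambda]$ we use \eqref{mu} and the reverse Fatou lemma. This gives
\[
h\liminf e_n\ge\int_{3/2}^{3/2+h}m(\lambda)\,d\lambda-2\eta-\frac1\Lambda .
\]
Insert this in \eqref{bayes}, whose left side does not depend on $\eta$. Let $\eta\to0$ and $\Lambda\to\infty$, and then $h\to0$. Since $m(3/2)=8/9$ and $\ka\tau^2k\to\rho\sqrt{3\beta/2}$,
\[
\liminf\ \ka\,\mathcal R_n(\Km)\ge\tfrac89\sqrt{\tfrac32}\,\rho\sqrt{\beta(s)}=c_*\,\rho\sqrt{\beta(s)} .
\]
Taking the supremum over $\rho$ and $s$ completes the proof. \qed

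\subsection{Proof of Theorem \ref{thm:gauss}}

Repeat the two proofs with $\beta\equiv\sigma^2$, so that $\Psi=\sigma R$. In the upper bound omit Step 1, take $\tilde Y_t=Y_t$, and set $\bar M=\check M=M$ in the analysis. Steps 2 and 3 use only the mean and variance of the responses and the fact that their noise is sub-Gaussian. In the lower bound replace $(\one_{\{Y_t=1\}}-F(s))/F'(s)$ by $Y_t-s$. The divergence in Step 3 is then exactly $(M_{ij}-M^t_{ij})^2/(2\sigma^2)$. \qed

\subsection{Proof of Proposition \ref{prop:trace}}

Fix $|s|<\alpha$, $0<\rho<R$ and $\ve\in(0,1)$ with $\rho+\alpha\sqrt\ve<R$. Put $\beta=\beta(s)$, $k=\lfloor\rho\ka/\sqrt\beta\rfloor$ and $\tau^2=\rho\sqrt\beta/(\ve\ka)$. Take $k$ disjoint groups of $\lfloor\ve d/k\rfloor$ rows. Let $M_{ij}=s+\tau\xi_{gj}$ for $i$ in group $g$, and let the other rows vanish. Here the $\xi_{gj}$ are i.i.d.\ with a smooth compactly supported density of mean $0$, variance $1$ and Fisher information at most $1+\ve$. Such a density is obtained by smoothly truncating the normal one.

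The perturbation has rank at most $k$. By the law of large numbers, with probability tending to one,
\[
\|M\|_*/d\le|s|\sqrt\ve+(1+o(1))\sqrt{k\ve}\,\tau\le\alpha\sqrt\ve+\rho+o(1)<R ,
\]
so that $M\in K_*(\alpha,r)$. On the chosen rows any estimate may be clipped to $s+O(\tau)$. The exceptional event therefore changes the Bayes risk on these rows by $o(\tau^2)$.

The data have Fisher information $(1+o(1))\ve n/(kd\beta)=(1+o(1))\tau^{-2}$ about each $\tau\xi_{gj}$. By the van Trees inequality, each entry in the chosen rows has Bayes risk at least $\tau^2/(2+\ve+o(1))$. These entries form a fraction $\ve-o(1)$ of the matrix, so $\liminf\ka\,\mathcal R_n\ge\rho\sqrt{\beta(s)}/(2+\ve)$. Let $\ve\to0$ and take the supremum over $\rho$ and $s$. \qed

\subsection{Proof of Proposition \ref{prop:se}}

Write $A_a=(\Sigma_a^{-1}+G_a)^{-1}\preceq\Sigma_a$. The definitions give
\begin{equation}\label{ids}
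\begin{gathered}
A_aG_a\Sigma_a=P_a,\qquad A_aG_a\Sigma_aG_aA_a+A_aG_aA_a=P_a,\\
\Gamma_{a,t}+\mu_t(G_a-\eta I_k)=\gamma_tG_a,\qquad 0\preceq\Gamma_{a,t}\preceq\eta I_k .
\end{gathered}
\end{equation}
Also $1-\gamma_t\le(1-\vartheta)(1-\gamma_{t-1})+D/L$. Hence $1-\gamma_D\le(1-\vartheta)^D+D^2/L$, and we choose $D$ and then $L$ so that $\gamma_D\ge\gamma$.

Call the rows of a given class $a$ and color $g$ a {\it cell}, and let $\sum'$ denote $d^{-1}$ times the sum over the cell. Since the colors are independent and $d^{-2}\sum_i|u_i|^4=O(\ka^2/d)=o(\ka)$, we have $\sum'u_iu_i^T\approx p_a\Sigma_a/L$. Likewise $\sum'1$ has mean $p_a/L$ and variance at most $1/d$.

We prove by induction on $t$ that, for every cell with color in $S$, the vectors $\hat u_i=\hat u_i^{t,S}$ satisfy
\begin{equation}\label{ind}
{\sum}'\hat u_iu_i^T\approx\frac{p_a}L\gamma_tP_a,\qquad
{\sum}'\hat u_i\hat u_i^T\precsim\frac{p_a}L\gamma_tP_a,\qquad
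\e\Big({\sum}'|\hat u_i|^2\Big)^2=O(\ka^2),
\end{equation}
and that the same holds for columns. The case $t=0$ is trivial.

Let $t\ge1$ and fix a cell $(a,g)$. For $j\in J_b$ write $\hat v_j=\hat v_j^{t-1,S\setminus\{g\}}$ and $\bar v_j=w_{ab}\hat v_j$. These vectors use only rows and columns with colors in $S\setminus\{g\}$. Given the colors, they are therefore independent of the hints and the noise in the rows of the cell. Also $\|\bar V\|^2=O(d)$. By the induction hypothesis,
\begin{equation}\label{Ghat}
\hat G:=\frac1d\sum_j\bar v_jv_j^T\approx\mu_t(G_a-\eta I_k),\qquad \frac1d\sum_j\bar v_j\hat v_j^T\precsim\mu_t(G_a-\eta I_k).
\end{equation}

Define
\[
\xi_i=A_a\Big(\Gamma_{a,t}(\tilde u_i-u_i)+\sum_jZ_{ij}\bar v_j\Big),\qquad u_i^\circ=\gamma_tA_aG_au_i+\xi_i .
\]
By \eqref{lin}, \eqref{update} and \eqref{ids},
\[
u_i'-u_i^\circ=A_a\big(\hat G-\mu_t(G_a-\eta I_k)\big)u_i+A_a\sum_jE_{ij}\bar v_j .
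\]
Since $\|U\|^2$ and $\|\bar V\|^2$ are $O(d)$, \eqref{Ghat} and (A2) give
\begin{equation}\label{close}
\e{\sum}'|u_i'-u_i^\circ|^2=o(\ka).
\end{equation}
As $\|\hat G\|=O(1)$, the sum in \eqref{close} is also always $O(\ka)$.

Let $\e'$ denote expectation given the colors and $\bar V$. Under it the $\xi_i$ are independent and centered. Since $\tr A_a^2=O(\ka)$ and $\max_j|\bar v_j|^2=O(d)$, (A3) gives
\[
\e'|\xi_i|^2=O\big(\ka+\|\bar V\|_F^2/d\big),\qquad
\e'|\xi_i|^4=O\big((\ka+\|\bar V\|_F^2/d)^2\big)+o\big(\|\bar V\|_F^2\big).
\]
By the induction hypothesis, $\e|\xi_i|^2=O(\ka)$ and $\e|\xi_i|^4=o(d\ka)$. Computing conditional variances, we find
\[
{\sum}'\xi_iu_i^T\approx0,\qquad{\sum}'\xi_i\xi_i^T\approx{\sum}'\e'\xi_i\xi_i^T,\qquad\e\Big({\sum}'|\xi_i|^2\Big)^2=O(\ka^2).
\]
Next, use $\Gamma_{a,t}^2/\eta\preceq\Gamma_{a,t}$, the variance bound in (A3) with its column sum condition, and \eqref{Ghat}. They yield
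\[
{\sum}'\e'\xi_i\xi_i^T\preceq\Big({\sum}'1\Big)A_a\Big(\Gamma_{a,t}+\frac1d\sum_j\bar v_j\hat v_j^T\Big)A_a+o(1)\,A_a\frac{\bar V^T\bar V}dA_a\precsim\frac{p_a}L\gamma_tA_aG_aA_a .
\]
By \eqref{ids} and $\gamma_t^2\le\gamma_t$, all three statements in \eqref{ind} hold with $u_i^\circ$ in place of $\hat u_i$.

It remains to account for the truncation $\mathcal T$ in step (2), which is the Frobenius projection on a spectral norm ball. Let $U^\circ$, $U'$ and $\hat U=\mathcal TU'$ be the matrices of the cell. We have shown that $(U^\circ)^TU^\circ/d\preceq BI_k+W$ with $W\approx0$. By Weyl's inequality, the singular values $\sigma_l$ of $U^\circ/\sqrt d$ satisfy
\[
\sum_l(\sigma_l-\sqrt B)_+^2\le\sum_l(\sigma_l^2-B)_+^2\le\|W\|_F^2 .
\]
Thus $\e\|\mathcal TU^\circ-U^\circ\|_F^2=o(d\ka)$. Since $\mathcal T$ is a contraction, \eqref{close} gives $\e\|\hat U-\mathcal TU^\circ\|_F^2=o(d\ka)$. The first statement in \eqref{ind} follows because $\|U\|^2=O(d)$. Both $\hat U$ and $\mathcal TU^\circ$ have norm at most $\sqrt{Bd}$, so
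\[
\hat U^T\hat U/d\approx(\mathcal TU^\circ)^T(\mathcal TU^\circ)/d\preceq(U^\circ)^TU^\circ/d ,
\]
which gives the second. The third follows from $\|\hat U\|_F\le\|U'\|_F$. This closes the induction.

Finally take $t=D$ and sum \eqref{ind} over the colors. With $i\in I_a$ and $j\in J_b$, the sum in \eqref{se1} equals
\[
\Big\langle\sum_iu_iu_i^T,\sum_jv_jv_j^T\Big\rangle-2\Big\langle\sum_i\hat u_iu_i^T,\sum_j\hat v_jv_j^T\Big\rangle+\Big\langle\sum_i\hat u_i\hat u_i^T,\sum_j\hat v_j\hat v_j^T\Big\rangle .
\]
The matrices $\Sigma_a,T_b,P_a,Q_b$ have Frobenius norm $O(\sqrt\ka)$, and the last inner product is monotone in each positive semidefinite argument. After division by $d^2$, the expectation is therefore at most $p_aq_b\tr(\Sigma_aT_b-\gamma_D^2P_aQ_b)+o(\ka)$. This proves \eqref{se1}. For \eqref{se2}, take traces in \eqref{ind} and use $|\tr W|\le\sqrt k\|W\|_F$. \qed

\subsection{Proof of Proposition \ref{prop:key}}

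The proposition follows from an operator inequality. Its proof uses the classical fact that operator monotone functions interpolate between two quadratic norms \cite{Don67}, in a special case that we verify directly. Below, $1$ stands for an identity matrix.

\begin{lemma}\label{lem:op}
Let $x$ and $y$ be symmetric matrices with eigenvalues in $(0,1)$, and let $N$ satisfy
\[
NyN^T\preceq x(1-x)^{-1},\qquad N^TxN\preceq y(1-y)^{-1}.
\]
Then $\|N-xNy\|\le\sqrt{32/27}$.
\end{lemma}

Equality holds for the scalars $x=y=1/3$, $N^2=3/2$.

\begin{proof}
Call a pair $(f,g)$ of positive functions on $(0,1)$ {\it admissible} if $N^Tf(x)N\preceq g(y)$. Equivalently, $f(x)^{1/2}Ng(y)^{-1/2}$ is a contraction. Positive linear combinations of admissible pairs are admissible.

So is the geometric mean of two admissible pairs $(f_0,g_0)$ and $(f_1,g_1)$. To see this, let $W=(f_0f_1)^{1/4}(x)\,N\,(g_0g_1)^{-1/4}(y)$. Conjugating $W^TW$ by $(g_1/g_0)^{1/4}(y)$ gives
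\[
\big[g_0(y)^{-1/2}N^Tf_0(x)^{1/2}\big]\big[f_1(x)^{1/2}Ng_1(y)^{-1/2}\big],
\]
which is a product of contractions. So $W^TW$ has spectral radius at most one.

Put $z(t)=(1-t)/t^2$. The two hypotheses say that the pair $\big(t\phi(t),\,t\phi(t)/(1-t)\big)$ is admissible for $\phi=z$ and for $\phi=1$. It is therefore admissible for
\[
\phi=\frac{112}{81}+\frac{32}{81}\sqrt{9z+46}\,.
\]
We claim that
\begin{equation}\label{sandwich}
\frac{(1+t)^2}t\le\phi(t)\le\frac{32}{27\,t(1-t)},\qquad0<t<1 .
\end{equation}
Let $u=1/t>1$, $h=u-3$, $S=\sqrt{9u^2-9u+46}$ and $\ell=(9u+13)/4$. Then $S^2-\ell^2=63h^2/16$. Subtracting $\frac{16}3+\frac89h$ from the three members of \eqref{sandwich} leaves, in order,
\[
\frac{h^2}{9u},\qquad\frac{14h^2}{9(S+\ell)},\qquad\frac{8h^2}{27(u-1)} .
\]
So \eqref{sandwich} follows from $\frac{21}4(u-1)\le S+\ell\le14u$. This holds because $3(u-1)\le S\le7u$ and $\frac94(u-1)\le\ell\le7u$.

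By \eqref{sandwich} and admissibility,
\[
N^T(1+x)^2N\preceq N^Tx\phi(x)N\preceq y\phi(y)(1-y)^{-1}\preceq\tfrac{32}{27}(1-y)^{-2}.
\]
That is, $\|(1+x)N(1-y)\|\le c_*$. The hypotheses are symmetric under transposition, so also $\|(1-x)N(1+y)\|\le c_*$. The average of these two matrices is $N-xNy$.
\end{proof}

To prove the proposition, put
\[
x_a=\Sigma_a^{-1/2}P_a\Sigma_a^{-1/2},\qquad y_b=T_b^{-1/2}Q_bT_b^{-1/2},\qquad N_{ab}=\Sigma_a^{1/2}T_b^{1/2}.
\]
By \eqref{fix} and $\eta>0$, the eigenvalues of $x_a$ and $y_b$ lie in $(0,1)$, and
\begin{equation}\label{rowblock}
x_a(1-x_a)^{-1}=\Sigma_a^{1/2}G_a\Sigma_a^{1/2}\succeq\sum_bq_bw_{ab}N_{ab}y_bN_{ab}^T .
\end{equation}
Let $x$ and $y$ be block diagonal with blocks $x_a$ and $y_b$. Define the block matrices
\[
N=\big(\sqrt{p_aq_bw_{ab}}\,N_{ab}\big)_{a,b},\qquad N^0=\big(\sqrt{p_aq_b}\,N_{ab}\big)_{a,b}.
\]
By \eqref{rowblock}, block row $a$ of $x^{-1/2}(1-x)^{1/2}Ny^{1/2}$ has squared norm at most $p_a$. The whole matrix thus has squared norm at most $\sum_ap_a\le1$. This is the first hypothesis of Lemma \ref{lem:op}, and the second follows in the same way.

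The matrix $N^0$ is the product of the block column $(\sqrt{p_a}\,\Sigma_a^{1/2})_a$ and the block row $(\sqrt{q_b}\,T_b^{1/2})_b$. Each has Frobenius norm at most $\sqrt\ka$, so $\|N^0\|_*\le\ka$. Since $\tr(\Sigma_aT_b-P_aQ_b)=\ip{N_{ab}}{N_{ab}-x_aN_{ab}y_b}$, we conclude that
\[
\sum_{a,b}p_aq_b\sqrt{w_{ab}}\,\tr(\Sigma_aT_b-P_aQ_b)=\ip{N^0}{N-xNy}\le\|N^0\|_*\,\|N-xNy\|\le c_*\ka .
\]
This completes the proof. \qed

\end{document}
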